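# One Channel Past the Width: Exact Trainability Thresholds for Multi-Layer S²FT

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse fine-tuning (S²FT) trains a fixed set of channels in every layer of a pre-trained model. Its theory covers one layer, where the problem is convex. We determine what changes when all layers of a deep linear network are trained together. Each cut between two layers defines two output subspaces, spanned by the channels before and after it, and these pairs decide the answer.

There are never spurious local minima. With at least two channels per layer, there are spurious valleys exactly when the two subspaces at some cut intersect trivially. A minimizer exists for every task exactly when the two subspaces are nested at every cut. For generic weights of width $d$ and $m$ channels in total, valleys therefore occur precisely when $m\le d$. They can trap gradient flow from the pre-trained weights on open sets of exactly representable tasks, and one extra trainable direction removes them. In random orthogonal networks with $m<2d$, the largest task size for which training always succeeds is of order $|1-m/d|$, so adding channels can make fine-tuning less reliable.

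## 1 Introduction

Parameter-efficient methods adapt a large model through a small number of trainable weights. LoRA [2] learns both factors of a low-rank update. S²FT, introduced by Yang et al. [1], fixes one factor to a set of coordinate vectors and so updates a few channels of each weight matrix. Yang et al. argue that this simplifies optimization. They analyze a deep linear network with one trainable layer, whose output is linear in the parameters. Their experiments, however, spread the channels over all layers, and then the output is a product of partly frozen matrices.

We ask which channel selections remain easy to train in that case. Three properties are at stake.

**No spurious local minima**: every local minimizer is global.

**No spurious valleys**: from every point, the optimal loss can be approached without crossing a barrier.

**Existence**: the optimal loss is attained by finite weights.

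For the squared loss, all three hold when one layer is trained. They also hold when every weight is trained [4, 5]. In between, it is known that sparsity can destroy them, and sufficient conditions are available for some patterns [8, 9, 10].

In this work, we characterize all three for multi-layer S²FT. For generic pre-trained weights, with width $d$, depth $L\ge2$, $s\ge2$ channels per layer and $m=Ls$, the answer is as follows.

| Budget | Spurious local minima | Spurious valleys | Minimizer for every task |
|---|---|---|---|
| $m\le d$ | none | at least $2^{L-1}-1$, on an open set of tasks | no |
| $m>d$ and $L<2\lceil d/s\rceil-1$ | none | none | no |
| $L\ge2\lceil d/s\rceil-1$ | none | none | yes |

The main step is the second row: a single linear dependence among the channels removes exponentially many valleys at once. We also describe the representable tasks exactly and show that the valleys catch gradient flow from the usual initialization.

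## 2 Convex or Not?

**Hypothesis.** Training can be obstructed when the early layers control an output direction that the later layers cannot correct.

**Setup.** Take two $2\times2$ identity layers. Train the first row of the first layer and the second row of the second:
$$\begin{pmatrix}1&0\\c&e\end{pmatrix}\begin{pmatrix}a&b\\0&1\end{pmatrix}=\begin{pmatrix}a&b\\ca&cb+e\end{pmatrix}.$$

**Observations.** The entry $a$ is both an entry of the output and the determinant of the first layer. A target with $a=0$ and a nonzero lower-left entry can be approached but not reached. Moreover, $a$ can change sign only when the whole network is singular. Near an invertible target, the hyperplane $a=0$ is therefore a wall. If the second layer may also train its first row, the output no longer determines $a$, and the wall disappears. This is the familiar zero pivot of Gaussian elimination. The rest of the paper determines when all such walls can be avoided simultaneously.

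## 3 The Cut Structure of S²FT

### 3.1 Channel Subspaces

Let $W^{\rm pre}=W_L^{\rm pre}\cdots W_1^{\rm pre}$ with invertible $d\times d$ layers. Layer $\ell$ has a nonempty selection $S_\ell\subset[d]$ and becomes
$$W_\ell=W_\ell^{\rm pre}+U_{S_\ell}V_\ell^\top,$$
where $U_{S_\ell}$ has columns $e_a$, $a\in S_\ell$. The parameters are $\theta=(V_1,\dots,V_L)$, and training starts at $\theta=0$.

Put $R_\ell=W_L^{\rm pre}\cdots W_{\ell+1}^{\rm pre}$, with $R_L=I$. Let $U_\ell=R_\ell U_{S_\ell}$, and call its column space $E_\ell$ the *channel subspace* of layer $\ell$. For a subspace $F$, write
$$\mathcal M(F)=\{I+X:\operatorname{im}X\subset F\}.$$
With $Z_\ell=R_{\ell-1}^{-\top}V_\ell$, the matrix
$$M_\ell=R_\ell W_\ell R_{\ell-1}^{-1}=I+U_\ell Z_\ell^\top$$
ranges bijectively over $\mathcal M(E_\ell)$. Set $P_0=I$ and $P_j=M_j\cdots M_1$. The fine-tuned network is $P_LW^{\rm pre}$, and $P_L\in\mathcal M(E)$ for $E=E_1+\dots+E_L$.

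Our proofs apply to any frozen factors of full column rank in place of $U_{S_\ell}$, so they also cover frozen-factor LoRA [16]. Selecting columns in every layer is the transposed problem, to which Theorems 4.1–4.4 transfer.

### 3.2 Losses and Tasks

We minimize $\Phi(\theta)=\varphi(P_L)$ for a convex, differentiable $\varphi$. A *spurious valley* is a connected component of a set $\{\Phi<c\}$ on which the infimum of $\Phi$ exceeds its global infimum.

In the regression model of [1], with input covariance $\Sigma\succ0$, the risk equals a constant plus
$$\varphi_A(P)=\|(P-A)H\|_F^2,\qquad H=(W^{\rm pre}\Sigma W^{{\rm pre}\top})^{1/2}.$$
Here $A$ is the best relative update in $\mathcal M(E)$, and we call it the *task*. Openness of sets of tasks refers to $\mathcal M(E)$. A task is *representable* if $P_L=A$ for some $\theta$. Representable tasks are dense (Lemma B.1). Thus $\inf\Phi=0$ for every task, and a minimizer exists exactly for the representable ones.

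### 3.3 Split and Nested Cuts

For a cut $1\le j<L$, define
$$F_j=E_1+\dots+E_j,\qquad G_j=E_{j+1}+\dots+E_L,\qquad C_j=F_j\cap G_j.$$
The cut is **split** if $C_j=0$. It is **nested** if one of $F_j,G_j$ contains the other. For a cut that is not nested, let $\gamma_j\in(0,\pi/2]$ be the smallest nonzero principal angle:
$$\sin\gamma_j=\min\{\operatorname{dist}(x,G_j):x\in F_j,\ x\perp C_j,\ \|x\|=1\}.$$
Let $\rho$ be the minimum of $\sin\gamma_j$ over these cuts, with $\rho=\infty$ if all cuts are nested.

## 4 Theoretical Analysis

### 4.1 Local Minima and Valleys

**Theorem 4.1 (Local minima).** For every selection and every convex differentiable loss, every local minimizer of $\Phi$ is global.

This extends the square case of the theorem of Laurent and von Brecht [4] to arbitrary frozen rows. It does not make the landscape benign, as our main result shows.

**Theorem 4.2 (Valleys).**

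(a) Suppose $\dim E_\ell\ge2$ for $1<\ell<L$. If no cut is split, then $\Phi$ has no spurious valley, for any convex loss.

(b) If $k\ge1$ cuts are split, then for every $\Sigma\succ0$ there is a nonempty open set of representable tasks with at least $2^k-1$ spurious valleys. For each such task and all sufficiently small $\lambda>0$, the objective $\Phi+\lambda\|\theta\|^2$ has at least $2^k-1$ non-global local minimizers.

The dimension condition in (a) cannot be dropped (Remark B.5). Part (b) shows that weight decay turns the valleys into true local minima. Part (a) gives a cheap repair.

**Corollary 4.3 (One extra direction).** Suppose $\dim E_\ell\ge2$ for $1<\ell<L$. Fix $0\ne u\in E_1$ and add an update $uv^\top$ with trainable $v$ to the last layer. Then no convex loss has a spurious valley, and $\mathcal M(E)$ is unchanged.

Indeed, $u$ now lies in every $C_j$. The repair costs $d$ parameters, can be merged into the weights, and leaves the set of approximable functions as it was.

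### 4.2 Existence of a Minimizer

**Theorem 4.4 (Representable tasks).** A task $A\in\mathcal M(E)$ is representable if and only if
$$\dim(AF_j\cap G_j)\le\dim(F_j\cap G_j)\qquad\text{for all }1\le j<L.\tag{1}$$
Every task is representable if and only if every cut is nested. Otherwise, in both the operator and the Frobenius norm,
$$\inf\{\|A-I\|:A\in\mathcal M(E)\text{ is not representable}\}=\rho.$$

**Generic weights.** Let every layer train $s$ channels. For almost all pre-trained weights, each sum of channel subspaces has the largest possible dimension. If $m\le d$, all cuts are then split, and if $m>d$, none is. Cut $j$ is nested exactly when $js\ge d$ or $(L-j)s\ge d$. This holds for all $j$ exactly when $L\ge2\lceil d/s\rceil-1$, which gives the table in Section 1.

### 4.3 Gradient Flow from the Pre-trained Weights

Consider $\dot\theta=-\nabla\Phi(\theta)$ with $\theta(0)=0$. We call the flow *trapped* if the task is representable, yet $\|\theta(t)\|\to\infty$ and $\inf_t\Phi(\theta(t))>0$.

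**Theorem 4.5 (Trapping).** Suppose a cut is split with angle $\gamma$, and let $\varepsilon>0$.

(a) If $H=I$ and $\sin\gamma<1/2$, the flow is trapped on a nonempty open set of tasks with $\|A-I\|_F<\sin\gamma+\varepsilon$.

(b) If $\gamma<\pi/2$, there are a covariance $\Sigma\succ0$ and a nonempty open set of tasks on which the flow is trapped and $\Phi(\theta(t))>(\cos^2\gamma-\varepsilon)\Phi(0)$ for all $t$.

The lower bounds on the loss hold along every continuous path from $0$ on which $\Phi\le\Phi(0)$. Changing the preconditioner therefore does not help.

Let $r_*$ be the supremum of the radii $r$ such that the flow converges to a global minimizer for all tasks with $\|A-I\|_F<r$. Theorem 4.4 gives $r_*\le\rho$. The next bound has no explicit dependence on depth.

**Proposition 4.6.** Suppose the pre-trained layers are orthogonal and $\Sigma=I$. Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $U=[U_1,\dots,U_L]$. Then $r_*\ge1/(8\kappa)$.

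## 5 Analysis of Random Networks

We now evaluate these quantities for independent Haar orthogonal layers and $\Sigma=I$. Fix $L\ge2$, train $s=\alpha d/L$ channels per layer, and let $d\to\infty$. Thus $\alpha=m/d$.

**Theorem 5.1.**

(a) Let $L\ge4$ be even and $0<\alpha<2$. Then $\rho\to|1-\alpha|$ in probability. For $\alpha\ne1$, with probability tending to one,
$$|1-\alpha|/300\le r_*\le\rho.$$

(b) Let $\alpha=1$ and $0<\tau<1/\sqrt2$. Let $A=I+\tau ab^\top$, with $a,b$ independent uniform unit vectors. The lower limit of the probability that the flow is trapped is at least $p_L(\tau)$, where
$$\lim_{L\to\infty}p_L(\tau)=\frac{\tau}{\sqrt{4+\tau^2}}.$$

**Non-monotonicity.** The safe radius is of constant order for small budgets, collapses at $m=d$, and then recovers.

**Typical tasks.** At $m=d$, failure needs no adversary. For deep networks and $\tau$ near $1/\sqrt2$, the bound in (b) is close to one third. A rank-one LoRA update of any single layer represents each of these tasks.

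**Practical budgets.** The 0.70% budget used in [1] for LLaMA3-8B corresponds to $m/d\approx3.3$, and a 0.1% budget would give $m/d\approx0.5$. Transformers are not linear, so this only indicates that both regimes are within the usual range.

## 6 Related Work

**Dense linear networks.** These have no spurious local minima under the conditions of [4], and no spurious valleys for the squared loss [5]. Their gradient trajectories are bounded [6]. Our proof of Theorem 4.1 adapts the idea in [4] of moving a local minimizer without changing the function it computes. Determinant signs are also known to disconnect the fibers of the product map [7].

**Sparse factorizations.** This is the closest line of work. Lin, Sun and Zhang [8] construct sparse networks with valleys and give sufficient conditions for their absence. Le, Riccietti and Gribonval [9, 10] exhibit valleys, divergence and non-existence of optima for fixed supports, notably the LU pattern. They also identify benign two-factor supports. In these models the frozen entries are zero. We treat frozen pre-trained rows at any depth and obtain conditions that are both necessary and sufficient.

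**Theory of adaptation.** Zeng and Lee [3] study the expressive power of multi-layer LoRA under a nonsingularity assumption, and we use their telescoping of the product. Products of low-rank updates with free directions are also treated in [13]. Landscape results for LoRA include [14, 15]. In all of these, the update directions are trainable.

**Elimination.** Criterion (1) is in the spirit of the rank conditions for LU factorization [11]. Burckel, Gioan and Thomé [12] show that every linear map is a product of $2d-1$ row updates in the order $1,\dots,d,\dots,1$. Over $\mathbb R$, Theorem 4.4 recovers this and identifies every sequence of subspaces with the same property.

## 7 Conclusion

Multi-layer S²FT inherits the absence of spurious local minima from the one-layer problem, but not its other guarantees. Split cuts create valleys, and non-nested cuts create tasks without an optimum. Both conditions can be checked from the pre-trained weights before training, and one shared direction eliminates all split cuts.

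## References

1. X. Yang et al. S²FT: Efficient, scalable and generalizable LLM fine-tuning by structured sparsity. NeurIPS 2024.
2. E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR 2022.
3. Y. Zeng, K. Lee. The expressive power of low-rank adaptation. ICLR 2024.
4. T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. ICML 2018.
5. L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.
6. C. Josz, X. Li. Certifying the absence of spurious local minima at infinity. arXiv:2303.03536.
7. M. Trager, K. Kohn, J. Bruna. Pure and spurious critical points: a geometric study of linear networks. ICLR 2020.
8. D. Lin, R. Sun, Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439.
9. Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386.
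10. Q.-T. Le, E. Riccietti, R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? arXiv:2306.02666.
11. P. Okunev, C. R. Johnson. Necessary and sufficient conditions for existence of the LU factorization of an arbitrary matrix. arXiv:math/0506382.
12. S. Burckel, E. Gioan, E. Thomé. Computation with no memory, and rearrangeable multicast networks. arXiv:1310.5380.
13. Y. Chen, A. Li, J. Kim, J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659.
14. U. Jang, J. D. Lee, E. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML 2024.
15. B. Zhang et al. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.
16. L. Zhang et al. LoRA-FA: Memory-efficient low-rank adaptation for large language models fine-tuning. arXiv:2308.03303.
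17. S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML 2019.
18. K. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist. 8, 1980.
19. I. Johnstone. Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. Ann. Statist. 36, 2008.
20. Z. Bai, Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, 1993.
21. F. Deutsch. The angle between subspaces of a Hilbert space. In *Approximation Theory, Wavelets and Applications*, 1995.

## A Limitations

The networks are linear, with square invertible pre-trained layers, and we report no experiments. We do not prove that gradient flow converges for almost every task when no cut is split. Trapping is proved for continuous paths, and a discrete step could jump a wall. The covariance in Theorem 4.5(b) is ill-conditioned. Theorem 4.2(a) does not cover interior layers with a single channel.

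## B Proofs for Sections 4 and 5

### B.1 Notation and Chains

Set $F_0=0$ and $F_L=E$. A matrix $P\in\mathcal M(F)$ preserves $F$ and acts as the identity on $\mathbb R^d/F$, so $\det P=\det(P|_F)$.

A *chain* is a sequence $P_0=I,P_1,\dots,P_L$ with $\operatorname{im}(P_j-P_{j-1})\subset E_j$. Chains form an affine space $\Omega$. Each map $\Omega\to\mathcal M(F_j)$ that selects $P_j$ is an affine surjection. Every parameter produces a chain, since $P_j-P_{j-1}=U_jZ_j^\top P_{j-1}$.

**Lemma B.1.** A chain comes from a parameter if and only if $\ker P_{j-1}\subset\ker P_j$ for all $j$. Parameters with $M_1,\dots,M_{L-1}$ invertible correspond homeomorphically to chains with $P_1,\dots,P_{L-1}$ invertible. The representable tasks contain a dense open subset of $\mathcal M(E)$.

*Proof.* The equation $P_j-P_{j-1}=XP_{j-1}$ has a solution with image in $E_j$ exactly when its left side vanishes on $\ker P_{j-1}$. In the invertible case, $M_j=P_jP_{j-1}^{-1}$. The polynomials $\det P_j$ equal $1$ on the constant chain, so the invertible chains are open and dense. Their image under an affine surjection is open and dense. ∎

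For the gradient, put $J=\nabla\varphi(P_L)$ and define
$$Y_L=J,\qquad g_\ell=U_\ell^\top Y_\ell,\qquad Y_{\ell-1}=M_\ell^\top Y_\ell=Y_\ell+Z_\ell g_\ell.$$
The chain rule gives
$$\nabla_{Z_\ell^\top}\Phi=g_\ell P_{\ell-1}^\top.\tag{2}$$
If all $g_\ell$ vanish, then $Y_\ell=J$ and $U_\ell^\top J=0$ for all $\ell$. By convexity, $P_L$ then minimizes $\varphi$ over $\mathcal M(E)$.

At a split cut, let $\Pi_j$ be the projection of $E$ onto $F_j$ along $G_j$. For $P\in\mathcal M(E)$, set $\Delta_j(P)=\det(\Pi_jP|_{F_j})$. Since $P_L-P_j$ has image in $G_j$,
$$\Delta_j(P_L)=\det P_j.\tag{3}$$
For $g\in E$ we also have $\Delta_j(I+gy^\top)=1+y^\top\Pi_jg$.

### B.2 Proof of Theorem 4.1

Suppose some local minimizer has a nonzero $g_\ell$. Among all such local minimizers, choose one for which $i=\min\{\ell:g_\ell\ne0\}$ is smallest.

By (2), $g_iP_{i-1}^\top=0$, so $P_{i-1}$ is singular. Take $z\ne0$ with $z^\top P_{i-1}=0$. If $z\perp F_{i-1}$, then $z^\top P_{i-1}=z^\top$, which is impossible. Hence there is a largest $j<i$ with $U_j^\top z\ne0$.

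Choose $w$ with $w^\top g_i\ne0$, and replace $Z_i$ by $Z_i+\varepsilon zw^\top$. No $P_\ell$ changes. For small $\varepsilon\neq0$, the new point is therefore also a local minimizer. The matrix $Y_{i-1}$ changes by $\varepsilon zw^\top g_i$. Since $M_\ell^\top z=z$ for $j<\ell<i$, the matrix $Y_j$ changes by the same amount. Thus $g_j$ becomes $\varepsilon U_j^\top z\,w^\top g_i\ne0$, contradicting the choice of $i$. All $g_\ell$ therefore vanish at every local minimizer. ∎

### B.3 Proof of Theorem 4.2(a)

A continuous map $\mu:X\to Y$ between finite-dimensional affine spaces *lifts densely* if, for every connected open $O\subset Y$, each component of $\mu^{-1}(O)$ has dense image in $O$.

It suffices to show that $\theta\mapsto P_L\in\mathcal M(E)$ lifts densely. Indeed, $O=\{\varphi<c\}\cap\mathcal M(E)$ is convex and open. On each component of $\{\Phi<c\}$, the infimum is then $\inf_O\varphi=\inf_{\mathcal M(E)}\varphi$.

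**Lemma B.2.** Dense lifting is preserved under composition and under products with an identity map.

*Proof.* Let $K$ be a component of $(\nu\circ\mu)^{-1}(O)$. Then $\mu(K)$ lies in a component $O'$ of $\nu^{-1}(O)$, and $K$ is a component of $\mu^{-1}(O')$. So $\mu(K)$ is dense in $O'$, and $\nu(O')$ is dense in $O$. This proves the first claim.

Now let $K$ be a component of $(\mu\times\mathrm{id})^{-1}(O)$, and let $T$ be the closure of its image in $O$. Around any point of $T$, choose a product of open balls $O_1\times O_2\subset O$. Then $K$ meets, and hence contains, $K_1\times O_2$ for some component $K_1$ of $\mu^{-1}(O_1)$. Thus $O_1\times O_2\subset T$. The set $T$ is nonempty, open and closed in $O$, so $T=O$. ∎

The next lemma treats a minimal linear dependence among layers.

**Lemma B.3.** Let $n\ge2$. Suppose $E_1+\dots+E_n$ is not a direct sum, while $E_1+\dots+E_{n-1}$ and $E_2+\dots+E_n$ are. Suppose also that $\dim E_j\ge2$ for $1<j<n$. Then the product map $\prod_j\mathcal M(E_j)\to\mathcal M(E_1+\dots+E_n)$ lifts densely.

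*Proof.* **Step 1: a shift that fixes the output.** Choose $u_j\in E_j$, not all zero, with $\sum_ju_j=0$. Put $z_j=u_1+\dots+u_j$. The second direct sum forces $u_1\ne0$. The first then gives $z_j\ne0$ for all $j<n$.

For any $y\in\mathbb R^d$, the shift $P_j\mapsto P_j+z_jy^\top$ takes chains to chains and fixes $P_n$. Write $T_j=P_j|_{F_j}$ and $x_j=\operatorname{adj}(T_j)z_j\in F_j$. The matrix determinant lemma gives
$$\det(P_j+z_jy^\top)=\det P_j+y^\top x_j.\tag{4}$$

**Step 2: the $x_j$ are independent outside codimension two.** Let $\bar T_j:F_j\to F_j/\mathbb Rz_j$ be induced by $T_j$. Call a chain *good* if, for each $j<n$, the map $\bar T_j$ is surjective and its restriction to $F_{j-1}$ is injective.

Put $n_j=\dim F_j$. The assignment of $\bar T_j$ to a chain is an affine surjection onto the $(n_j-1)\times n_j$ matrices. Rank-deficient $p\times q$ matrices have codimension $|p-q|+1$. So surjectivity fails in codimension $2$, or never if $n_j=1$. Injectivity is automatic for $j=1$. For $j>1$, it fails in codimension
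$$(n_j-1)-n_{j-1}+1=\dim E_j\ge2.$$
Hence the chains that are not good form an algebraic set of codimension at least two.

For a good chain, $\ker\bar T_j$ is a line $\mathbb R\xi$ with $\xi\notin F_{j-1}$. Write $T_j\xi=tz_j$. Then $T_j+z_jy^\top$ is singular on $F_j$ exactly when $t+y^\top\xi=0$. So (4) is not constant in $y$, and $x_j\ne0$. Also $T_jx_j=\det(T_j)z_j$, so $x_j\in\mathbb R\xi$. Therefore $x_j\in F_j\setminus F_{j-1}$ for every $j<n$, and $x_1,\dots,x_{n-1}$ are linearly independent.

**Step 3: lifting.** Let $O$ be connected and open, and let $K$ be a component of its preimage. The set $\Omega_O$ of chains with $P_n\in O$ is connected and open. Removing an algebraic set of codimension at least two leaves a dense, path-connected subset. Since $K$ is open, Lemma B.1 provides a point of $K$ whose chain is good and has $P_1,\dots,P_{n-1}$ invertible.

Join this chain to an arbitrary good chain of $\Omega_O$ by a path $(P_j(t))_j$ of good chains in $\Omega_O$. Define
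$$X(t)=[x_1(t),\dots,x_{n-1}(t)],\qquad \delta(t)=(\det P_j(t))_{j<n},$$
$$y(t)=X(t)\big(X(t)^\top X(t)\big)^{-1}\big(\delta(0)-\delta(t)\big).$$
Then $y$ is continuous and $y(0)=0$. By (4), the shifted chains $P_j(t)+z_jy(t)^\top$ have constant nonzero determinants for all $j<n$, and their last matrix is still $P_n(t)$. By Lemma B.1, they come from a continuous parameter path, which stays in $K$.

Thus the image of $K$ contains $P_n$ for every good chain in $\Omega_O$. These matrices are dense in $O$. ∎

**Lemma B.4.** Under the assumptions of Theorem 4.2(a), the map $\theta\mapsto P_L$ lifts densely.

*Proof.* We use induction on $L$, the case $L=1$ being trivial. For $L\ge2$, the sum of all $E_\ell$ is not direct, because no cut is split. Choose a shortest interval $[a,b]$ of layers whose sum is not direct. Lemma B.3 applies to it.

Replace this interval by one layer with subspace $E_a+\dots+E_b$. The remaining cuts keep their two subspaces, so none is split. Interior layers still have dimension at least two. The product map of the shorter sequence lifts densely by induction, and Lemma B.2 finishes the proof. ∎

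**Remark B.5.** Take three $2\times2$ identity layers with selections $\{1\},\{2\},\{1\}$. No cut is split. The chains are
$$P_1=\begin{pmatrix}a&b\\0&1\end{pmatrix},\quad P_2=\begin{pmatrix}a&b\\c&e\end{pmatrix},\quad P_3=\begin{pmatrix}f&g\\c&e\end{pmatrix}.$$
Let $H=I$ and $A=I+\eta e_2e_1^\top$ with $0<\eta<1/4$. On $\{\Phi<1/4\}$, the matrix $P_3$ is invertible and $e>0$. So $a$ and $ae-bc$ have constant sign on each component. Consider the component of the point $a=e=f=1$, $g=0$, $c=-\eta$, $b=-2/\eta$. On it, $bc>ae>0$. Hence $c$ stays negative and $\Phi>\eta^2$, so this component is a spurious valley.

### B.4 Proof of Theorem 4.2(b)

The split cuts $j_1<\dots<j_k$ divide the layers into $k+1$ blocks. Their channel spans satisfy $E=D_0\oplus\dots\oplus D_k$. Choose a basis of each $D_i$, pick one of its vectors $f_i$, and extend the union to a basis of $\mathbb R^d$. For $t\in\mathbb R^k$, let $A(t)$ fix all basis vectors other than the $f_i$, and set
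$$A(t)f_{i-1}=f_i+t_if_0\quad(1\le i\le k),\qquad A(t)f_k=f_0.$$
Then $A(t)\in\mathcal M(E)$, the matrix $A(0)$ is invertible, and $\Delta_{j_i}(A(t))=(-1)^{i-1}t_i$. So all $2^k$ sign patterns of $(\Delta_{j_i})_i$ occur on open sets arbitrarily close to $A(0)$.

Measure distances by $\|(\cdot)H\|_F$. Choose $r>0$ such that all matrices within $3r$ of $A(0)$ are invertible. Take any $A$ within distance less than $r$ of $A(0)$ that lies in the dense open set of Lemma B.1 and has all $\Delta_{j_i}(A)\ne0$.

On $\{\Phi\le4r^2\}$, the matrix $P_L$ is invertible. By (3), the sign pattern is locally constant there. By density of the representable tasks, each pattern occurs at some $\theta$ with $\Phi(\theta)<4r^2$. For each of the $2^k-1$ patterns different from that of $A$, the loss is bounded below by a positive constant. Each such pattern therefore contains a spurious valley.

Let $\Phi_\lambda=\Phi+\lambda\|\theta\|^2$. For small $\lambda$, every pattern contains a point with $\Phi_\lambda<4r^2$. Each pattern is open and closed in the compact set $\{\Phi_\lambda\le4r^2\}$, so it contains a local minimizer of $\Phi_\lambda$. Since $\min\Phi_\lambda\to0$ as $\lambda\to0$, the minimizers with a wrong pattern are not global. ∎

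### B.5 Proof of Theorem 4.4

**Necessity.** Write $A=QP_j$ with $Q\in\mathcal M(G_j)$. We have $P_jF_j\subset F_j$, and $Qv\in G_j$ if and only if $v\in G_j$. Hence $AF_j\cap G_j\subset QC_j$, which gives (1).

**Sufficiency.** Let $K_j=\ker A\cap F_j$. These subspaces increase with $j$, and $K_L=\ker A$ because $A\in\mathcal M(E)$. Let $\Omega_A$ be the affine set of chains with $P_L=A$ and $P_iK_i=0$ for all $i$.

By Lemma B.1, it suffices to find a chain in $\Omega_A$ with $\ker P_j=K_j$ for all $j$. For each $j$, this is a Zariski-open rank condition on $\Omega_A$. It is therefore enough to satisfy it for one fixed $j<L$ at a time.

Let $N=\{x\in F_j:Ax\in G_j\}$, and write $N=K_j\oplus N'$. Then $N'\cap\ker A=0$ and $\dim N'=\dim(AF_j\cap G_j)$. By (1), there is an injective linear map $\iota:N'\to C_j$.

Choose a basis of $\ker A$ adapted to $K_1\subset\dots\subset K_L$. Append a basis of $N'$ and extend to a basis of $\mathbb R^d$. A chain with $P_L=A$ is specified by giving, for each basis vector $x$, a sequence from $x$ to $Ax$ whose $i$-th step lies in $E_i$. We choose these as follows.

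- If $x$ first appears in $K_i$, reach $0$ at step $i$ and stay there. This is possible because $x\in F_i$.
- If $x\in N'$, pass through $\iota(x)$ at step $j$. This is possible because $\iota(x)-x\in F_j$ and $Ax-\iota(x)\in G_j$.
- For the other vectors, take any such sequence. One exists because $Ax-x\in E$.

The resulting chain lies in $\Omega_A$. If $P_jx=0$, then $x=x-P_jx\in F_j$ and $Ax=Ax-P_jx\in G_j$, so $x\in N$. On $N$, the kernel of $P_j$ is $K_j$ by construction. This proves sufficiency.

**The radius.** At a nested cut, $\dim C_j=\min(\dim F_j,\dim G_j)$, so (1) holds for every $A$. If (1) fails at cut $j$, then $\dim N>\dim C_j$. So $N$ contains a unit vector $x\perp C_j$, and
$$\|A-I\|_{\rm op}\ge\|Ax-x\|\ge\operatorname{dist}(x,G_j)\ge\sin\gamma_j.$$

Conversely, at a non-nested cut take principal unit vectors $x\in F_j$ and $e\in G_j$, both orthogonal to $C_j$, with $x^\top e=\cos\gamma_j$. For $t\ne0$, the task $A=I+(te-x)x^\top$ fixes $C_j$ and sends $x$ to $te$. It therefore violates (1). Both norms of $A-I$ equal $\|te-x\|$, which tends to $\sin\gamma_j$ as $t\to\cos\gamma_j$. ∎

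### B.6 Proof of Theorem 4.5

**Lemma B.6.** Let cut $j$ be split and let $A$ be representable with $\Delta_j(A)<0$. Suppose every $P\in\mathcal M(E)$ with $\varphi_A(P)\le\varphi_A(I)$ is invertible. Then $\Delta_j(P_L)>0$ along every path from $0$ in $\{\Phi\le\Phi(0)\}$, and gradient flow is trapped.

*Proof.* By (3), $\Delta_j(P_L)$ starts at $1$ and never vanishes. The loss is therefore at least the minimum of $\varphi_A$ on $\{\Delta_j\ge0\}$, which is positive.

The flow exists for all time because $\int\|\dot\theta\|^2dt\le\Phi(0)$. If $\|\theta(t)\|\not\to\infty$, it has a limit point, which must be critical. At that point all $P_\ell$ are invertible, so (2) forces all $g_\ell=0$. The point is then a global minimizer, contradicting the lower bound. ∎

Drop the index $j$, and let $x\in F$, $e\in G$ be the principal vectors. The orthogonal projection of $x$ onto $G$ is $\cos\gamma\,e$, and that of $e$ onto $F$ is $\cos\gamma\,x$.

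**Part (a).** Take $A=I+(1+\delta)(\cos\gamma\,e-x)x^\top$ with $\delta>0$ small. Then $\Delta(A)=-\delta$ and $\|A-I\|_F=(1+\delta)\sin\gamma<1/2$. Any $P$ with $\varphi_A(P)\le\varphi_A(I)$ satisfies $\|P-I\|_F<1$, so it is invertible. These strict inequalities persist near $A$. Now apply Lemmas B.1 and B.6.

**Part (b).** We may assume $\varepsilon<\cos^2\gamma$. Define the unit vectors
$$\psi=\frac{x-\cos\gamma\,e}{\sin\gamma},\qquad y=\sin(\gamma+\delta)\,e-\cos(\gamma+\delta)\,\psi.$$
Then $\psi\perp G$. For $f\in F$, we have $\psi^\top f=\sin\gamma\,x^\top f$ and $y^\top f=\sin\delta\,x^\top f$. Hence, for $g\in E$,
$$\Delta(I+gy^\top)=1+\frac{\sin\delta}{\sin\gamma}\,\psi^\top g.$$

Let $A=I+\beta yy^\top$. If $\Delta(I+gy^\top)\ge0$, then
$$\|g-\beta y\|\ge\psi^\top(g-\beta y)\ge\beta\cos(\gamma+\delta)-\frac{\sin\gamma}{\sin\delta}.$$
Fix $\delta>0$ small and then $\beta$ large, so that the right side exceeds $\beta\sqrt{\cos^2\gamma-\varepsilon}$. In particular $\Delta(A)<0$.

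Choose $\Sigma$ so that $H=yy^\top+\Lambda(I-yy^\top)$. Then $\varphi_A(I)=\beta^2$. We claim that, for large $\Lambda$, every $P\in\mathcal M(E)$ with $\varphi_A(P)\le\beta^2$ has two properties:

1. It is invertible.
2. If $\Delta(P)\ge0$, then $\varphi_A(P)>(\cos^2\gamma-\varepsilon)\beta^2$.

Otherwise, counterexamples with $\Lambda\to\infty$ have a limit point $I+gy^\top$ with $g\in E$ and $\|g-\beta y\|\le\beta$. Its determinant is $1+y^\top g\ge1$, which excludes failure of the first property. The displayed bound excludes failure of the second.

Fix such a $\Lambda$. By compactness, both properties persist for all tasks near $A$, with $\beta^2$ replaced by their initial loss. Lemmas B.1 and B.6 complete the proof. ∎

### B.7 Proof of Proposition 4.6

We use the standard path-length argument, as in [17]. Let $a$ and $b$ be the smallest nonzero and the largest singular values of $U$. Orthogonality makes $\theta\mapsto Z=[Z_1,\dots,Z_L]$ an isometry and gives $H=I$.

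Suppose $\|Z\|_F\le1/(4b)$, and let $p=\max_j\|P_j-I\|_{\rm op}$. From $P_j-I=\sum_{i\le j}U_iZ_i^\top P_{i-1}$, we get $p\le(1+p)/4$. Hence $p\le1/3$.

Stack the $g_\ell$ into a matrix $g$. Then $g=U^\top J+Tg$, where $T$ is the strictly upper block-triangular part of $U^\top Z$. Since $\|T\|_{\rm op}\le\|U^\top Z\|_F\le1/4$, we have $\|g\|_F\ge\frac45\|U^\top J\|_F$. The columns of $J=2(P_L-A)$ lie in $E$, so (2) gives
$$\|\nabla\Phi\|\ge\tfrac23\cdot\tfrac45\cdot2a\sqrt\Phi\ge a\sqrt\Phi.$$

While the flow stays in this ball, $\dot\Phi\le-a^2\Phi$ and $\frac{d}{dt}\sqrt\Phi\le-\frac a2\|\dot\theta\|$. Its length is thus at most $2\|A-I\|_F/a$. If $\|A-I\|_F<a/(8b)$, the flow never leaves the ball and converges to a point of zero loss. ∎

### B.8 Proof of Theorem 5.1

We use three published facts.

- For independent uniform subspaces of dimensions $\beta d$ and $\beta'd$, with $\beta,\beta'>0$ and $\beta+\beta'<1$, the cosine of the smallest principal angle tends in probability to $\sqrt{\beta(1-\beta')}+\sqrt{\beta'(1-\beta)}$ [18, 19].
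- The smallest nonzero principal angle is unchanged when both subspaces are replaced by their orthogonal complements [21].
- For a standard Gaussian $d\times cd$ matrix with $c\ne1$, the extreme nonzero singular values, divided by $\sqrt d$, tend to $1+\sqrt c$ and $|1-\sqrt c|$ [20].

After a common Haar rotation, the $U_\ell$ are independent uniform orthonormal frames. We may therefore write $U_\ell=\Gamma_\ell(\Gamma_\ell^\top\Gamma_\ell)^{-1/2}$, where $\Gamma=[\Gamma_1,\dots,\Gamma_L]$ is standard Gaussian.

**Part (a).** At cut $j$, put $\beta=\alpha j/L$ and $\beta'=\alpha-\beta$. If either is at least $1$, the cut is almost surely nested. Otherwise, for $\alpha\ne1$, the first two facts give
$$\sin\gamma_j\to\Big|\sqrt{(1-\beta)(1-\beta')}-\sqrt{\beta\beta'}\Big|=\frac{|1-\alpha|}{\sqrt{(1-\beta)(1-\beta')}+\sqrt{\beta\beta'}}.$$
By Cauchy–Schwarz, the denominator is at most $1$, with equality at $j=L/2$. Thus $\rho\to|1-\alpha|$. For $\alpha=1$, discarding a small fraction of the dimensions of $F_{L/2}$ can only increase the angle, so $\rho\to0$.

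For $\alpha\ne1$, submultiplicativity of condition numbers and the third fact give
$$\kappa\le\frac{(1+\sqrt\alpha)^2}{|1-\alpha|}\cdot\frac{1+\sqrt{\alpha/L}}{1-\sqrt{\alpha/L}}+o_P(1)\le\frac{(3+2\sqrt2)^2}{|1-\alpha|}+o_P(1).$$
Since $8(3+2\sqrt2)^2<300$, Proposition 4.6 gives the lower bound on $r_*$.

**Part (b).** Almost surely all cuts are split and $A$ is representable. Since $a^\top b\to0$ in probability,
$$\sigma_{\min}(A)\to\tfrac12\big(\sqrt{4+\tau^2}-\tau\big)>\tau.$$
So the invertibility condition of Lemma B.6 holds with probability tending to one. It remains to find the probability that $\Delta_j(A)=1+\tau b^\top\Pi_ja$ is negative for some $j$.

Write $a=a'/\|a'\|$ with $a'$ standard Gaussian. The kernel of the $d\times(d+1)$ matrix $[\Gamma,a']$ is a uniform line, which we represent by a standard Gaussian vector $k$. Given $k$, the vector $\zeta=[\Gamma,a']^\top b$ is standard Gaussian on $k^\perp$. Thus we may write $\zeta=\zeta'-k\,k^\top\zeta'/\|k\|^2$, with $\zeta'$ standard Gaussian and independent of $k$. The kernel relation gives
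$$b^\top\Pi_ja=-\frac{1}{k_{d+1}\|a'\|}\left(\sum_{i\le js}k_i\zeta_i'-\frac{\sum_{i\le js}k_i^2}{\|k\|^2}\sum_{i\le d+1}k_i\zeta_i'\right).$$

By the law of large numbers and the central limit theorem, these variables converge jointly in law to $B(j/L)/|N|$. Here $B$ is a standard Brownian bridge and $N$ is an independent standard normal variable. We may therefore take
$$p_L(\tau)=\mathbb P\Big(\min_{j<L}B(j/L)<-|N|/\tau\Big).$$
Finally, $\mathbb P(\min_tB(t)<-u)=e^{-2u^2}$ for $u>0$, and $B$ is continuous. Hence
$$\lim_{L\to\infty}p_L(\tau)=\mathbb E\,e^{-2N^2/\tau^2}=\frac{\tau}{\sqrt{4+\tau^2}}.\qquad∎$$
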